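# Exact Hölder Exponents and Dimensions of Policy Optimization Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Herbert and Gao showed that a discounted policy objective is Hölder continuous with exponent $-\log\gamma/\lambda$ when trajectories diverge at rate at most $\lambda>-\log\gamma$. This limits how rough the landscape can be, but does not show that it is rough. We prove the converse for every smooth deterministic system, in any dimension and with no hyperbolicity assumption. For almost every cost, the pointwise Hölder exponent equals this ratio at all parameters simultaneously, where $\lambda$ is the local divergence rate. At almost every parameter, that rate is the ordinary Lyapunov exponent with respect to the parameter, so no divergence bound needs to be assumed. We also compute the upper box dimension of the landscape and its Hausdorff dimension over sets with a given exponent. For a prescribed observable cost, the exponent and box dimension formulas hold outside a zero-dimensional set of discount factors.

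## 1 Introduction

Policy gradient methods presuppose that the objective $J(\theta)$ has a gradient. In chaotic control problems, plots of $J$ suggest that it does not. Wang, Herbert and Gao [1] traced this to a competition between discounting and the exponential separation of trajectories. Their main theorem [1, Theorem 4.2] assumes a separation bound of rate $\lambda>-\log\gamma$ and concludes that $J$ is $(-\log\gamma/\lambda)$-Hölder continuous.

Smooth functions also satisfy that conclusion, so it implies neither non-differentiability nor fractal dimension. The evidence for roughness in [1] consists of one-dimensional examples and experiments, and tightness for a general system is left open [1, Remark 4.3]. There are two obstacles to a converse. A large derivative need not lead to a visible separation of trajectories, and the costs collected after a separation may cancel.

We overcome both obstacles for smooth dynamics and obtain three improvements.

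- **The inequality becomes an equality.** For almost every cost, $J$ has exactly the predicted exponent. In particular, it is differentiable at no parameter whose Lyapunov exponent exceeds $-\log\gamma$.
- **The separation bound becomes a theorem.** At almost every parameter, it holds with any rate above the Lyapunov exponent.
- **The landscape is fractal in the sense of dimension.** We give formulas for its dimensions in terms of Lyapunov exponents.

Section 3 fixes the setting, and Section 4 states the main results. Section 5 determines what the sampling method of [1] measures. Section 6 treats the logistic model of [1] with its original cost. Complete proofs are in the appendices.

## 2 Related work

**Regularity in reinforcement learning.** Hölder bounds for value functions appear in [3, 4, 5]. Harder and Peitz [5] show that their modulus of continuity is attained by a particular system. They also recall the nowhere differentiable example of Yamaguti and Hata [7]. The effects of rough objectives on learning are studied in [2, 6]. These works do not determine the regularity of $J$ for a general given system.

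**Weierstrass-type functions.** The value function of a fixed policy is a Weierstrass-type series. Its relation to Lyapunov exponents goes back to Kaplan, Mallet-Paret and Yorke [8]; see also [15]. Over one-dimensional expanding maps, Bedford [9] and Otani [10] computed box dimensions and exact pointwise exponents, and these are the closest precedents for our formulas. Hausdorff dimensions are known for random phases [10, 11], for integer bases by Ren and Shen [12], and for non-integrable surface repellers by Li, Pan, Tong and Xu [13]. Graphs over hyperbolic sets are treated in [14]. In their settings, several of these results have sharper exceptional sets than ours. However, they use uniform hyperbolicity and a self-reproducing structure of the graph. We have neither, since changing $\theta$ changes the dynamics.

**Techniques.** Our polynomial approximation is a variant of Yomdin's method [16]. The conditional variance argument follows the idea of local nondeterminism [17]. The energy argument follows the scheme used by Hunt [11]. Varying the base of a power series to avoid cancellation is familiar from Bernoulli convolutions [18].

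## 3 Preliminaries

### 3.1 Deterministic policy optimization

Let $\mathcal S\subset\mathbb R^n$ be compact. The parameter ranges over a box $\Theta$, which we normalize to $[0,1]^N$. For dynamics $f$, a cost $c$ and a deterministic policy $\pi_\theta$, put $F_\theta(s)=f(s,\pi_\theta(s))$ and $c_\theta(s)=c(s,\pi_\theta(s))$. Define

$$s_{t+1}(\theta)=F_\theta(s_t(\theta)),\qquad J(\theta)=J_\gamma(\theta)=\sum_{t\ge0}\gamma^tc_\theta(s_t(\theta)),\qquad \kappa=-\log\gamma,$$

where $0<\gamma<1$. We assume throughout:

- **(H1)** $s_0(\theta)\in\mathcal S$ and $F_\theta(\mathcal S)\subset\mathcal S$ for $\theta\in\Theta$.
- **(H2)** $c_\theta(s)$ is Lipschitz on $\mathcal S\times\Theta$.
- **(H3)** $F_\theta(s)$ and $s_0(\theta)$ are $C^\infty$ near $\mathcal S\times\Theta$ and $\Theta$, respectively.

Smooth dynamics with a $\tanh$ network satisfy (H3). A constant $s_0$ gives the objective of [1]. A fixed policy with $s_0(\theta)=\theta$ gives the value function, so our results apply to it as well.

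### 3.2 Lyapunov exponents

Write $x_t(\theta)=(s_t(\theta),\theta)\in\mathbb R^d$, where $d=n+N$. Then $x_{t+1}=\Phi\circ x_t$ with $\Phi(s,\theta)=(F_\theta(s),\theta)$. Using cutoff functions, we extend $\Phi$ and $x_0$ to the whole space with all derivatives bounded. Fix $L\ge2$ with $\|D\Phi\|\le L$. Set

$$G_t(\theta)=\|\nabla x_t(\theta)\|,\qquad G_t^*(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\|x_t(\theta')-x_t(\theta)\|}{\|\theta'-\theta\|}.$$

Both lie in $[1,CL^t]$. Define

$$\lambda_-=\liminf_{t\to\infty}\frac{\log G_t}{t},\qquad \lambda=\limsup_{t\to\infty}\frac{\log G_t}{t},\qquad \lambda^*=\limsup_{t\to\infty}\frac{\log G_t^*}{t}.$$

Then $0\le\lambda_-\le\lambda\le\lambda^*\le\log L$. The number $\lambda(\theta)$ is the maximal Lyapunov exponent with respect to the parameter, truncated at zero. It is computed along a single trajectory. The number $\lambda^*(\theta)$ is the *divergence rate*, which also accounts for finite perturbations.

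We also use the moment exponents

$$\Lambda(q)=\limsup_{t\to\infty}\frac1t\log\int_\Theta G_t^q\,d\theta,\qquad 0\le q\le1.$$

The function $\Lambda$ is convex, nondecreasing and Lipschitz, and $\Lambda(0)=0$. If $\Lambda(1)>\kappa$, let $q_*=q_*(\gamma)$ be the unique solution of $\Lambda(q_*)=\kappa$. Otherwise put $q_*=1$. Then $q_*$ is continuous in $\gamma$, with $\Lambda(q)<\kappa$ for $q<q_*$ and $\Lambda(q)>\kappa$ for $q>q_*$.

### 3.3 Hölder exponents and landscapes

Let $\alpha(\theta)$ be the supremum of those $a\in[0,1]$ for which $|J(\theta')-J(\theta)|=O(\|\theta'-\theta\|^a)$ as $\theta'\to\theta$. If $\alpha(\theta)<1$, then $J$ is not differentiable at $\theta$.

The landscape over $E\subset\Theta$ is $\Gamma(E)=\{(\theta,J(\theta)):\theta\in E\}$. We write $\dim_H$ for Hausdorff dimension and $\overline{\dim}_B$ for upper box dimension.

### 3.4 Typical and observable costs

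A constant cost gives a flat landscape, so some costs must be excluded. We do this in two ways.

Fix any integer $r\ge1$ and put $p=r+n+1$. Embed the unit neighborhood of $\mathcal S$ in a large flat torus. Let $(e_j)$ be the real trigonometric orthonormal basis of its Sobolev space $H^p$, and let

$$g=\sum_j\xi_je_j$$

with independent standard Gaussians $\xi_j$. Since $\sum_j\|e_j\|_{C^r}<\infty$, the function $g$ is almost surely $C^r$.

**Definition 3.1.** A property holds for *almost every cost* if, for each cost $c$ satisfying (H2), it holds with probability one for $c(s,a)+g(s)$.

This is a form of prevalence [19]. The properties below are unchanged by rescaling the cost or adding a constant. Hence $g$ may be multiplied by an arbitrarily small factor, and the cost may be kept nonnegative.

**Definition 3.2.** A cost is *observable* if there is an integer $b\ge1$ such that, for all $\theta\in\Theta$ and all compact connected $K\subset\mathcal S$,

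$$\max_{0\le j\le b}\operatorname{diam}c_\theta(F_\theta^jK)\ge b^{-1}\min\{1,\operatorname{diam}K\}^b.$$

## 4 Exact Roughness in the Policy Space

### 4.1 Hölder exponent of $J(\cdot)$

**Theorem 4.1 (Exact exponent).** *Assume (H1)–(H3).*

*(a) $\lambda^*(\theta)=\lambda(\theta)$ for Lebesgue-almost every $\theta$.*

*(b) For every cost, every $\gamma$ and every $\theta$,*

$$\alpha(\theta)\ge\min\Big\{1,\frac{-\log\gamma}{\lambda^*(\theta)}\Big\}.\tag{1}$$

*(c) For each $\gamma$ and almost every cost, equality holds in (1) at all $\theta\in\Theta$ simultaneously.*

*(d) For each observable cost and each $\theta$, equality holds in (1) for all $\gamma$ outside a set of Hausdorff dimension zero.*

Thus, for almost every cost,

$$\alpha(\theta)=\min\{1,-\log\gamma/\lambda(\theta)\}\quad\text{for almost every }\theta,$$

and $J$ is differentiable nowhere on $\{\lambda>-\log\gamma\}$. By Fubini's theorem, the displayed formula also holds for each observable cost and almost every $\gamma$.

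**Proof sketch of Theorem 4.1.** Consider a parameter cube of side $\delta$ for $O(\log(1/\delta))$ steps. While its trajectories stay within $\delta^\eta$ of one another, $x_t$ is very close to a polynomial whose degree does not depend on $\delta$. The typical derivative, the maximal derivative and the rescaled diameter are therefore comparable. This gives (a), and shows that a derivative of size $1/\delta$ forces separation.

A separated cube has a connected image, which must contain a point away from any few given trajectory segments. A nonnegative bump in the cost at that point changes one return and leaves the others almost unchanged. Many such bumps make cancellation so unlikely that a union bound covers all cubes, which gives (c). For (d), we view a difference of returns as a holomorphic function of $\gamma$ and apply a Harnack inequality. The full proof is in Appendices A and B.

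**Remark 4.1.** Part (b) uses the argument of [1], and the other parts are the new content. The proof of [1, Theorem 4.2] uses a bound $\|F_\theta^ts-F_\theta^ts'\|\le Ke^{\ell t}\|s-s'\|$ uniformly over states. Replacing $F_{\theta'}$ by $F_\theta$ one step at a time shows that this bound implies $G_t^*(\theta)\le Ce^{\ell t}$. Hence $\lambda^*(\theta)\le\ell$, and estimate (5) below recovers their conclusion.

The next two examples show that the qualifications in the theorem are needed.

**Example 4.1 (Exceptional discount factors).** Take $F(s)=4s(1-s)$ on $[0,1]$ and $s_0(\theta)=\theta$. Let $c(s)=s-\gamma_0F(s)$ with $1/4<\gamma_0<1$. This quadratic cost is observable, and $\lambda^*(0)=\log4>-\log\gamma_0$. Yet the series telescopes to $J_{\gamma_0}(\theta)=\theta$.

**Example 4.2 (Lipschitz dynamics do not suffice).** Let $\tau(z)=2\operatorname{dist}(4z,\mathbb Z)$. On $\{0\le x\le y\le1\}$, consider the Lipschitz system

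$$F_\theta(x,y)=\tfrac y2\big(\tau(x/y+\theta),\,1\big),\qquad F_\theta(0,0)=(0,0),\qquad s_0=(0,1).$$

Here $s_t=2^{-t}(z_t,1)$, where $z_t(\theta)\in[0,1]$ is piecewise linear with slopes comparable to $8^t$ in absolute value. So $\lambda^*\equiv\log4$. For every Lipschitz cost, an increment of $J$ at distance $\delta$ is at most

$$C\delta+C\sum_t(\gamma/2)^t\min\{1,8^t\delta\}.$$

When $\gamma>1/4$, this gives $\alpha\ge(\kappa+\log2)/\log8>\kappa/\log4$.

### 4.2 Dimension of the landscape

**Theorem 4.2 (Dimension formulas).** *Assume (H1)–(H3).*

*(a) For every cost,*

$$\overline{\dim}_B\,\Gamma(\Theta)\le N+1-q_*.$$

*For each $\gamma$, equality holds for almost every cost. For each observable cost, equality holds for all $\gamma$ outside a set of Hausdorff dimension zero.*

*(b) Fix $\gamma$, a Borel set $E\subset\Theta$ and $\ell>\kappa$. Put $\Delta=\dim_HE+1-\kappa/\ell$. If $\lambda^*\le\ell$ on $E$, then $\dim_H\Gamma(E)\le\Delta$ for every cost. If $\lambda_-\ge\ell$ on $E$ and $\Delta>N$, then $\dim_H\Gamma(E)\ge\Delta$ for almost every cost.*

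The proof is in Appendix C. By (a), the upper box dimension of a typical landscape exceeds $N$ exactly when $\gamma>e^{-\Lambda(1)}$. By (b), its Hausdorff dimension exceeds $N$ whenever $\lambda_->\kappa$ on a set of positive measure.

If $\lambda_-=\lambda=\ell>\kappa$ on a set $E$ of positive measure, remove from $E$ the null set of Theorem 4.1(a). Then, for almost every cost,

$$\dim_H\Gamma(E)=N+1+\frac{\log\gamma}{\ell}.$$

## 5 What the Sample Variance Measures

The test proposed in [1] plots the variance of $J(\theta+\delta Z)$ against $\delta$ on logarithmic axes, where $Z$ is a standard Gaussian vector. Hölder continuity bounds this variance from above. We show that the lower limiting slope recovers the exponent. For this purpose, extend $J$ to a bounded measurable function on $\mathbb R^N$.

**Proposition 5.1.** *Let $\theta$ be an interior point at which $\lambda^*(\theta)>\kappa$ and equality holds in (1). Then*

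$$\liminf_{\delta\to0}\frac{\log\operatorname{Var}J(\theta+\delta Z)}{\log\delta}=\frac{-2\log\gamma}{\lambda^*(\theta)}.$$

The proof is in Appendix D. For almost every cost, the proposition applies at every interior point with $\lambda^*>\kappa$.

## 6 The Logistic Model

The model plotted in [1, Example 4.2] is

$$F_\theta(s)=\theta s(1-s),\qquad s_0=0.9,\qquad c_\theta(s)=(1+0.1\theta^2)s^2,\qquad\Theta=[3.3,3.9],$$

with $\mathcal S=[0,1]$. Let $\phi=(1+\sqrt5)/2$.

**Corollary 6.1.** *For $\gamma\le1/2$, this landscape has box dimension $1$. For all $\gamma>1/\phi$ outside a set of Hausdorff dimension zero,*

$$\overline{\dim}_B\,\Gamma(\Theta)=2-q_*\ge1+\frac{\log(\phi\gamma)}{\log3.9}>1.$$

For instance, the upper box dimension exceeds $1.34$ for almost every $\gamma\ge0.99$.

*Proof.* The cost is observable because $v^2-u^2\ge(v-u)^2$ for $0\le u\le v$. The function $s_t(\theta)$ is a polynomial of degree less than $2^t$ with values in $[0,1]$. Its total variation is therefore at most $2^t$, so $\Lambda(1)\le\log2$. This gives the first claim.

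Since $G_t\le C\cdot3.9^t$, we have $\Lambda(1)\le\Lambda(q_*)+(1-q_*)\log3.9$. By Theorem 4.2(a), it remains to show that $\Lambda(1)\ge\log\phi$.

Put $v_j(\theta)=F_\theta^j(1/2)$. On $[3.84,3.9]$,

$$v_1\ge0.96,\qquad v_2=\theta^2(4-\theta)/16\le0.148,\qquad v_3\le3.9\cdot0.148\cdot0.852<1/2.$$

Consider subintervals of $[3.84,3.9]$ with $s_t=1/2$ at one endpoint. Say that such an interval has type $j\in\{1,2\}$ at time $t$ if $s_t=v_j$ at the other endpoint. By the intermediate value theorem, a type 1 interval splits into one interval of each type at time $t+1$. A type 2 interval contains one of type 1 at time $t+1$. So a single such interval produces at least $C^{-1}\phi^t$ nonoverlapping ones at later times $t$. On each of them, $s_t$ varies by at least $1/3$.

To find the first interval, direct iteration gives

$$s_8(3.84)\in(0.30,0.31),\qquad s_8(3.9)\in(0.83,0.84),\qquad s_{10}(3.9)\in(0.96,0.98).$$

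Thus $s_8(\theta_1)=1/2$ for some $\theta_1\in(3.84,3.9)$, and $s_{10}(\theta_1)=v_2(\theta_1)<1/2$. It follows that $[\theta_1,3.9]$ contains an interval of type 2 at time $10$. ∎

## 7 Conclusion

For smooth deterministic systems, the ratio of the discount rate to the divergence rate is the exact Hölder exponent of a typical policy objective. Lyapunov exponents also give the upper box dimension of the landscape, and its Hausdorff dimension over sets of given exponent. The exceptional sets are not explicit, so we cannot certify an individual pair of cost and discount factor. The Hausdorff dimension of the whole landscape is only bounded above and below, and stochastic policies are not covered.

## A Separation and oscillation

All cubes are closed, axis-parallel and contained in $\Theta$. The side of $Q$ is always denoted by $\delta$. Put

$$w_t(Q)=\operatorname{diam}x_t(Q),\qquad m_\gamma(Q)=\sum_t\gamma^tw_t(Q),\qquad \operatorname{osc}_QJ=\max_QJ-\min_QJ.$$

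Then $\delta\le w_t\le C$, $w_{t+1}\le Lw_t$ and $\operatorname{osc}_QJ\le Cm_\gamma(Q)$. Constants and smallness thresholds may depend on the system and on quantities already fixed, but not on $\delta$, $Q$ or $t$.

### A.1 Polynomial approximation

**Lemma A.1.** *Given $\eta\in(0,1]$ and $A>0$, there is an integer $k$ with the following property. For small $\delta$ and $t\le A\log(1/\delta)$, there is a set $U\subset\{0,\dots,t\}$ of at most $k$ times such that, for any points $(y_u)_{u\in U}$ in $\mathbb R^d$, some polynomial map $P$ of degree at most $k$ satisfies*

$$\|P(\theta)-x_t(\theta)\|+\|\nabla P(\theta)-\nabla x_t(\theta)\|\le\delta^2$$

*at every $\theta\in\Theta$ with $\max_{u\in U}\|x_u(\theta)-y_u\|\le\delta^\eta$.*

*Proof.* We first claim that $M_i(h):=\sup\|D^i\Phi^h\|\le C_iL^{ih}$ for all $i\ge1$. This is clear for $i=1$. For $i\ge2$, the chain rule and induction on $i$ give

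$$M_i(h+1)\le LM_i(h)+C_i'L^{ih}.$$

The claim follows because $L^i>L$.

Set $h=\lfloor\eta\log(1/\delta)/(2\log L)\rfloor$, and let $U$ consist of the multiples of $h$ in $[0,t]$. For small $\delta$ we have $|U|\le k_0:=\lceil4A\log L/\eta\rceil+1$. Write

$$x_t=\Psi_{|U|}\circ\dots\circ\Psi_1\circ\Psi_0.$$

Here $\Psi_0=x_0$, the last map is an iterate of $\Phi$ of order less than $h$, and the others equal $\Phi^h$. Thus $\|D^i\Psi_j\|\le C_i\delta^{-i\eta/2}$.

Let $z_0$ be the parameter component of $y_0$, and let $z_j=y_{(j-1)h}$ for $j\ge1$. For the parameters $\theta$ under consideration, the input of $\Psi_j$ lies within $\delta^\eta$ of $z_j$. Let $R_j$ be the Taylor polynomial of $\Psi_j$ at $z_j$, of a degree $k_1$ chosen below. On $B(z_j,2\delta^\eta)$, Taylor's theorem gives

$$\|\Psi_j-R_j\|+\|D\Psi_j-DR_j\|\le\tau:=C_{k_1}\delta^{\eta(k_1-1)/2}.$$

Let $\epsilon_j$ be the error in value plus first derivative, at $\theta$, between $R_j\circ\dots\circ R_0$ and $\Psi_j\circ\dots\circ\Psi_0$. Then $\epsilon_0\le\tau$. The first two derivatives of each $\Psi_j$ are $O(\delta^{-1})$, and $\Psi_{j-1}\circ\dots\circ\Psi_0$ has derivative $O(\delta^{-k_0})$. As long as $\epsilon_{j-1}\le\delta^\eta$, the chain rule therefore gives

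$$\epsilon_j\le\delta^{-k_0-2}(\tau+\epsilon_{j-1}).$$

Choose $k_1$ with $\eta(k_1-1)/2>k_0(k_0+2)+2$. By induction,

$$\epsilon_j\le(2\delta^{-k_0-2})^j\tau\le\delta^2\qquad(j\le|U|).$$

Take $P=R_{|U|}\circ\dots\circ R_0$ and $k=k_1^{k_0+1}$. ∎

**Lemma A.2.** *Fix $\eta\in(0,1]$ and $A>0$. Suppose that $\delta$ is small, $t\le A\log(1/\delta)$, and $w_u(Q)\le\delta^\eta$ for all $u<t$. Then*

$$\delta\max_QG_t\le Cw_t(Q),\tag{2}$$

*and, for all $\theta$ in a subset of $Q$ of at least half its measure,*

$$w_t(Q)\le C\delta\,G_t(\theta).\tag{3}$$

*Proof.* Since $w_0\le C\delta$ and $w_{u+1}\le Lw_u$, we have $w_u(Q)\le\delta^{\eta/2}$ for all $u\le t$. Apply Lemma A.1 with exponent $\eta/2$ and the trajectory of the center of $Q$. This gives one polynomial map $P$ that approximates $x_t$ on all of $Q$.

Polynomial maps of bounded degree satisfy the Markov inequality $\delta\max_Q\|\nabla P\|\le C\operatorname{diam}P(Q)$. They also satisfy the Remez-type inequality $\max_Q\|\nabla P\|\le C\|\nabla P(\theta)\|$ on at least half of $Q$. After rescaling $Q$, the first is an equivalence of norms in finite dimension. The second follows by compactness, because nonzero polynomials have null zero sets.

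The approximation errors $\delta^2$ are absorbed, since $G_t\ge1$ and $w_t\ge\delta$. Together with $w_t\le\sqrt N\delta\max_QG_t$, this proves both statements. ∎

Call $(Q,t)$ *stretched* if $\max_QG_t\ge1/\delta$. For small $\delta$ and $t\le A\log(1/\delta)$, inequality (2) gives

$$(Q,t)\text{ stretched}\ \Longrightarrow\ \operatorname{diam}s_u(Q)\ge\delta^\eta/2\ \text{ for some }u\le t\tag{4}$$

for each fixed $\eta\in(0,1)$. Indeed, otherwise $w_u\le\delta^\eta$ for all $u\le t$, and (2) would give $1\le C\delta^\eta$.

### A.2 Typical costs

Fix a smooth function $0\le\varphi\le1$ supported in the open unit ball, with $\varphi(0)=1$. For $y\in\mathcal S$ and $\rho\le1$, the bump $\varphi_{y,\rho}=\varphi((\cdot-y)/\rho)$ has $H^p$ norm at most $C\rho^{-p}$.

For a finite signed measure $\mu$ on $\mathcal S$, the variable $\int g\,d\mu$ is Gaussian. Its standard deviation is the norm of $\mu$ in the dual of $H^p$. Hence

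$$\operatorname{sd}\Big(\int g\,d\mu\Big)\ge C^{-1}\rho^p\,\Big|\int\varphi_{y,\rho}\,d\mu\Big|.\tag{$*$}$$

**Lemma A.3.** *Fix $\gamma$. For almost every cost, the following holds for all $\varepsilon,A>0$. Every stretched pair $(Q,t)$, with $Q$ a sufficiently small dyadic cube and $t\le A\log(1/\delta)$, satisfies $\operatorname{osc}_QJ\ge\delta^\varepsilon\gamma^t$.*

*Proof.* It suffices to treat fixed $\varepsilon\in(0,1)$ and $A$, and then intersect countably many events. Put $\eta=\varepsilon/(4p)$ and $\rho=\delta^{2\eta}$. Fix an integer $M>2N/\varepsilon$. Take $u\le t$ from (4), and let $T=t+\lceil\log(1/\delta)/\kappa\rceil$.

We choose $\theta_0,\dots,\theta_M\in Q$ successively and deterministically, with $\theta_0$ arbitrary. We require $s_u(\theta_j)$ to be at distance at least $\rho$ from

$$\{s_v(\theta_i):i<j,\ v\le T\}.$$

This is possible because $s_u(Q)$ is connected. If it were covered by $M(T+1)$ balls of radius $\rho$, its diameter would be at most $2M(T+1)\rho<\delta^\eta/2$.

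Let $\mu_j$ be the measure that places mass $\gamma^v$ at $s_v(\theta_j)$ for each $v\le T$, and let $X_j=\int g\,d\mu_j$. The bump of radius $\rho$ at $s_u(\theta_j)$ has integral zero against $\mu_i$ for $i<j$. Its integral against $\mu_j$ is at least $\gamma^t$. Apply $(*)$ to the measures $\mu_j-\sum_{i<j}a_i\mu_i$ with arbitrary real $a_i$. It shows that the conditional standard deviation of $X_j$, given $X_0,\dots,X_{j-1}$, is at least $C^{-1}\rho^p\gamma^t$.

Let $J^0$ be the objective of the unperturbed cost. By successive conditioning, the event

$$|X_j-X_0+J^0(\theta_j)-J^0(\theta_0)|\le2\delta^\varepsilon\gamma^t\quad\text{for all }1\le j\le M$$

has probability at most $(C\delta^\varepsilon\rho^{-p})^M=(C\delta^{\varepsilon/2})^M$. There are $O(\delta^{-N}\log(1/\delta))$ pairs $(Q,t)$ at each dyadic scale. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

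Finally, $J(\theta_j)$ differs from $J^0(\theta_j)+X_j$ by at most $\|g\|_\infty\delta\gamma^t/(1-\gamma)$, which is $o(\delta^\varepsilon\gamma^t)$. ∎

### A.3 Observable costs

Call a probability measure $\nu$ on $\mathbb R$ *diffuse* if it has compact support and $\nu(I)\le C|I|^a$ for all intervals $I$ and some $a>0$. By Frostman's lemma [21], a Borel set has Hausdorff dimension zero if it contains the support of no diffuse measure.

**Lemma A.4.** *Let the cost be observable, let $0<\gamma_0<1$, and let $\nu$ be diffuse with support in $(\gamma_0,1)$. There is a constant $C_\nu$ such that the following holds for each $\eta\in(0,1/(2b))$, each $A>0$ and all sufficiently small $\delta$. If $(Q,t)$ is stretched, $t\le A\log(1/\delta)$ and $m_{\gamma_0}(Q)\le\delta^{-\eta}\gamma_0^t$, then*

$$\int\log^+\frac{\gamma^t}{\operatorname{osc}_QJ_\gamma}\,d\nu(\gamma)\le C_\nu\,\eta\log(1/\delta).$$

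*The constant $C_\nu$ does not depend on $\eta$ or $A$.*

*Proof.* Take $u\le t$ from (4), and apply observability to $s_u(Q)$ at one fixed parameter of $Q$. Freezing the parameter for $b$ steps changes the costs by $O(\delta)$. So there are $\theta',\theta''\in Q$ and $T\le t+b$ such that the numbers

$$a_v=c_{\theta'}(s_v(\theta'))-c_{\theta''}(s_v(\theta''))$$

satisfy $|a_T|\ge1/R$, where $R=\delta^{-2b\eta}$. The assumption on $m_{\gamma_0}(Q)$ gives

$$|a_v|\le C\min\{1,\delta^{-\eta}\gamma_0^{t-v}\}\le R\min\{1,\gamma_0^{T-v}\}.$$

Fix an annulus $\Omega=\{\gamma_1<|z|<\gamma_2\}$ containing the support of $\nu$, with $\gamma_0<\gamma_1<\gamma_2<1$. Fix also a circle in $\Omega$ centered at the origin. The function

$$H(z)=\sum_va_vz^{v-T}$$

is holomorphic on $\Omega$ and satisfies $|H|\le C_0R$, with $C_0\ge1$ depending only on $\gamma_0$ and $\Omega$. Its mean on the circle is $a_T$, so $|H(z_0)|\ge1/R$ at some point $z_0$ of the circle. Hence $\psi=\log(C_0R/|H|)$ is nonnegative and superharmonic, and $\psi(z_0)\le\log(C_0R^2)$.

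We claim that $\int\psi\,d\nu\le C\psi(z_0)$, with $C$ depending only on $\Omega$, the circle and $\nu$. By the Riesz decomposition [22], $\psi$ is a nonnegative harmonic function plus a nonnegative superposition of Green functions $\mathcal G_\Omega(\cdot,w)$. It suffices to prove the claim for each of these. Fix a closed annulus $\Omega'\subset\Omega$ whose interior contains the circle and the support of $\nu$.

- For the harmonic part, and for poles $w\notin\Omega'$, the claim is Harnack's inequality.
- For $w\in\Omega'$, the value $\mathcal G_\Omega(z_0,w)$ is bounded below by a positive constant. Also $\int\mathcal G_\Omega(z,w)\,d\nu(z)\le\int\log(2/|z-w|)\,d\nu(z)\le C$, because $\nu$ is diffuse.

This proves the claim. Since $\operatorname{osc}_QJ_\gamma\ge\gamma^{t+b}|H(\gamma)|$, the integrand in the lemma is at most $b\log(1/\gamma_0)+\psi(\gamma)$. Its integral is therefore at most $C(1+\log R)$. This gives the result for small $\delta$. ∎

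## B Proof of Theorem 4.1

**Part (a).** Fix $\ell,K>0$, and let $\theta$ be an interior Lebesgue density point of

$$E=\{G_t\le Ke^{\ell t}\text{ for all }t\}.$$

Let $Q$ be the cube of side $\delta$ centered at $\theta$. For small $\delta$, the set $E$ fills more than half of $Q$. Fix $\eta\in(0,1/2)$, and let $C$ be the constant in (3) for $A=1/\ell$. We claim that

$$w_t(Q)\le CK\delta e^{\ell t}\qquad\text{whenever }e^{\ell t}\le\delta^{-(1-2\eta)}.$$

Suppose this holds at all times $u<t$. Then $w_u\le CK\delta^{2\eta}\le\delta^\eta$ for $u<t$. Hence (3) holds at some point of $E\cap Q$, and the claim follows by induction.

For larger $t$ we have $\delta e^{\ell t/(1-2\eta)}\ge1$. So $w_t(Q)\le C'\delta e^{\ell t/(1-2\eta)}$ for all $t$ and all small $\delta$. Parameters at a fixed distance from $\theta$ contribute only a bounded amount to $G_t^*$. It follows that $\lambda^*(\theta)\le\ell/(1-2\eta)$.

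Let $\eta\to0$. Taking the union of the exceptional null sets over rational $\ell$ and integer $K$ proves (a).

**Part (b).** Suppose $G_t^*(\theta)\le Ke^{\ell t}$ for all $t$, with $\ell>\kappa$. For a cube $Q\subset B(\theta,C_1\delta)$, splitting the sum at $t=\log(1/\delta)/\ell$ gives

$$m_\gamma(Q)\le C\sum_t\gamma^t\min\{1,\delta e^{\ell t}\}\le C\delta^{\kappa/\ell}.\tag{5}$$

Thus $J$ is $(\kappa/\ell)$-Hölder at $\theta$. Every $\ell>\max\{\kappa,\lambda^*(\theta)\}$ is admissible, which proves (b).

**Part (c).** If $\lambda^*(\theta)\le\kappa$, equality already follows from (b). Otherwise take $0<\ell<\lambda^*(\theta)$. For infinitely many $t$, some $\theta'\ne\theta$ satisfies

$$\|x_t(\theta')-x_t(\theta)\|\ge2e^{\ell t}\|\theta'-\theta\|.$$

Then $\|\theta'-\theta\|\le Ce^{-\ell t}$, and $G_t\ge2e^{\ell t}$ at some point of the segment from $\theta$ to $\theta'$. Take a dyadic cube containing that point, with side $\delta\in(e^{-\ell t}/2,e^{-\ell t}]$. We obtain arbitrarily small cubes with

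$$(Q,t)\text{ stretched},\qquad Q\subset B(\theta,C_1\delta),\qquad t\le\log(1/\delta)/\ell,\tag{6}$$

where $C_1$ does not depend on $\ell$.

Lemma A.3 gives $\operatorname{osc}_QJ\ge\delta^{\varepsilon+\kappa/\ell}$, so $\alpha(\theta)\le\varepsilon+\kappa/\ell$. Let $\varepsilon\to0$ and $\ell\uparrow\lambda^*(\theta)$. The event in Lemma A.3 does not depend on $\theta$, so this proves (c).

**Part (d).** Write $\lambda^*=\lambda^*(\theta)$. By (b), only $\gamma>e^{-\lambda^*}$ can be exceptional. Let $\nu$ be diffuse with support in $(e^{-\lambda^*},1)$. Choose $\gamma_0=e^{-\kappa_0}>e^{-\lambda^*}$ below its support.

Take $\eta_i\to0$, and take $0<\ell_i<\lambda^*<\ell_i'$ converging to $\lambda^*$ with $\kappa_0/\ell_i-\kappa_0/\ell_i'<\eta_i$. Choose $(Q_i,t_i)$ as in (6) for $\ell_i$, with $\delta_i\to0$ sufficiently fast. By (5),

$$m_{\gamma_0}(Q_i)\le C_i\delta_i^{\kappa_0/\ell_i'}\le\delta_i^{-\eta_i}\gamma_0^{t_i}.$$

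Lemma A.4 and Fatou's lemma show that, for $\nu$-almost every $\gamma$,

$$\liminf_i\frac{\log^+(\gamma^{t_i}/\operatorname{osc}_{Q_i}J_\gamma)}{\log(1/\delta_i)}=0.$$

Since $\gamma^{t_i}\ge\delta_i^{\kappa/\ell_i}$, this gives $\alpha(\theta)\le\kappa/\lambda^*$. The exceptional set is Borel because $J$ is jointly continuous in $(\theta,\gamma)$. It is null for every such $\nu$, so it has dimension zero. ∎

## C Proof of Theorem 4.2

### C.1 Box dimension

Since $J$ is continuous, the number of grid cubes of dyadic side $\delta$ that meet $\Gamma(\Theta)$ is comparable to

$$\delta^{-N}+\delta^{-1}\sum_Q\operatorname{osc}_QJ.\tag{7}$$

The sum runs over the dyadic cubes of side $\delta$ in $\Theta$.

**Upper bound.** Fix $0<q<q_*$ and $\eta\in(0,1)$. Let $T=T(Q)$ be the smaller of $\lfloor\log(1/\delta)/\kappa\rfloor$ and the first time at which $w_t(Q)>\delta^\eta$. In either case,

$$\gamma^T\le\delta^{-\eta}\gamma^Tw_T(Q)+\delta/\gamma.\tag{8}$$

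For $t\le T$, inequality (3) gives

$$w_t\le Cw_t^q\le C\delta^{q-N}\int_QG_t^q.$$

The terms of $m_\gamma(Q)$ with $t>T$ sum to at most $C\gamma^T$. Therefore

$$m_\gamma(Q)\le C\delta+C\delta^{q-N-\eta}\sum_t\gamma^t\int_QG_t^q.$$

Now sum over $Q$. The series converges because $\Lambda(q)<\kappa$. Since $q$ and $\eta$ were arbitrary, for every $\varepsilon>0$ and all small $\delta$,

$$\sum_Qm_\gamma(Q)\le\delta^{q_*-N-\varepsilon}.\tag{9}$$

The upper bound follows from (7).

**Many stretched cubes.** The dimension is always at least $N$, so assume $q_*<1$. Take $q\in(q_*,1]$. For some $\kappa'>\kappa$ and infinitely many $t$, we have $\int G_t^q\ge e^{\kappa't}$.

The values of $G_t$ occupy $O(t)$ dyadic ranges. So for large such $t$, there is a dyadic $\delta\le1$ for which $\{1/\delta\le G_t<2/\delta\}$ has measure at least $\delta^q\gamma^{-t}$. This measure is at most one, which forces $\delta\le\gamma^t$. Thus $\delta\to0$ and $t\le\log(1/\delta)/\kappa$.

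Let $\mathcal Q$ be the family of dyadic cubes of side $\delta$ that meet this set. Each is stretched at time $t$, and

$$|\mathcal Q|\,\gamma^t\ge\delta^{q-N}.\tag{10}$$

**Typical costs.** Lemma A.3 and (10) give $\sum_Q\operatorname{osc}_QJ\ge\delta^{q-N+\varepsilon}$ at arbitrarily small scales. Use (7), and let $q\downarrow q_*$ and $\varepsilon\to0$.

**Observable costs.** Fix $\gamma_0$ with $q_0=q_*(\gamma_0)<1$, and a diffuse $\nu$ supported in $(\gamma_0,1)$. For small $\eta$, apply (9) and (10) at $\gamma_0$, with $\varepsilon=\eta/4$ and $q=q_0+\eta/4$.

The mean of $m_{\gamma_0}(Q)/\gamma_0^t$ over $\mathcal Q$ is then at most $\delta^{-\eta/2}$. Hence at least half of these cubes satisfy the hypotheses of Lemma A.4. Let $Y(\gamma)$ be the mean of $\log^+(\gamma^t/\operatorname{osc}_QJ_\gamma)$ over those cubes. Then

$$\int Y\,d\nu\le C_\nu\eta\log(1/\delta).$$

For $\gamma>\gamma_0$, the inequality of arithmetic and geometric means gives

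$$\sum_Q\operatorname{osc}_QJ_\gamma\ge\tfrac12|\mathcal Q|\gamma^te^{-Y(\gamma)}\ge\tfrac12\delta^{q_0-N+\eta/4}e^{-Y(\gamma)}.$$

Apply Fatou's lemma to $Y/\log(1/\delta)$ along a sequence with $\eta\to0$ and $\delta\to0$. By (7), the upper box dimension is at least $N+1-q_0$ for $\nu$-almost every $\gamma$. So this bound holds for all $\gamma>\gamma_0$ outside a set of dimension zero. Taking the union of these exceptional sets over rational $\gamma_0$, and using the continuity of $q_*$, completes part (a).

### C.2 Hausdorff dimension

**Upper bound.** Let $\ell'>\ell$. By (5), $E$ is a countable union of sets on which $J$ is uniformly $(\kappa/\ell')$-Hölder. The graph over a subset of diameter $\delta$ of one of these sets is covered by $C\delta^{\kappa/\ell'-1}$ sets of diameter $C\delta$. So $\dim_H\Gamma(E)\le\dim_HE+1-\kappa/\ell'$. Let $\ell'\downarrow\ell$.

**Lower bound.** We use Wongkew's theorem [20] in the following form. Let $V\subset\mathbb R^N$ be the zero set of a nonzero polynomial of degree at most $k$. Inside any ball of radius $R\ge h$, the points within distance $h$ of $V$ have volume at most $C_{N,k}hR^{N-1}$.

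Choose $\beta<\dim_HE$ and $0<\ell_1<\ell$ close to these values, and choose $\varepsilon>0$ small. Since $\Delta>N$, we can arrange that

$$\ell_1(\beta-N+1)>\kappa+2\varepsilon.\tag{11}$$

For some $t_0$, the set

$$E'=\{\theta\in E:G_t(\theta)\ge e^{\ell_1t}\text{ for all }t\ge t_0\}$$

has dimension greater than $\beta$. Frostman's lemma gives a probability measure $\nu$ on $E'$ with $\nu(B(\theta,\delta))\le C\delta^\beta$.

Let $\sigma(\theta,\theta')$ be the standard deviation of $J(\theta')-J(\theta)$ under the random cost, and put

$$W_t(\theta)=\{\theta'\in E':\sigma(\theta,\theta')\le e^{-(\kappa+\varepsilon)t}\}.$$

We claim that, uniformly in $\theta$, for large $t$ and $\delta\ge h:=e^{-\ell_1t}$,

$$\nu\big(W_t(\theta)\cap B(\theta,\delta)\big)\le Ce^{\varepsilon t}(\delta/h)^{N-1}h^\beta.\tag{12}$$

*Step 1: the trajectories stay near a small finite set.* Put $\eta=\varepsilon/(2(p+N))$ and $\rho=e^{-\eta t}$. Fix $t_1$ with $\gamma^{t_1}/(1-\gamma)\le1/2$, and let

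$$\mathcal Y=\{s_v(\theta):v\le t+t_1\}.$$

Suppose that $s_u(\theta')$ is at distance at least $\rho$ from $\mathcal Y$ for some $u\le t$. The bump of radius $\rho$ at that point has discounted sum at least $\gamma^t$ along the trajectory of $\theta'$. Along the trajectory of $\theta$, its discounted sum is at most $\gamma^t/2$. By $(*)$,

$$\sigma(\theta,\theta')\ge C^{-1}\rho^p\gamma^t>e^{-(\kappa+\varepsilon)t}$$

for large $t$. So for $\theta'\in W_t(\theta)$, every $s_u(\theta')$ with $u\le t$ lies within $\rho$ of $\mathcal Y$.

*Step 2: few polynomials describe these trajectories.* Apply Lemma A.1 with scale $e^{-t}$, exponent $\eta/2$ and $A=1$. Choose the state components of the points $y_u$ in $\mathcal Y$. Choose their common parameter component in a $\rho$-net of $\Theta$. Since $2\rho\le e^{-\eta t/2}$, these choices cover every $\theta'\in W_t(\theta)$.

This gives at most $C\rho^{-N}|\mathcal Y|^k\le e^{\varepsilon t}$ polynomial maps of degree at most $k$. For each $\theta'\in W_t(\theta)$, a coordinate $P_i$ of one of them satisfies

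$$|P_i(\theta')|\le C,\qquad\|\nabla P_i(\theta')\|\ge1/(Ch).$$

*Step 3: covering.* By the Markov inequality, the range of $P_i$ on $B(\theta',h)$ has length at least $2a$, for a constant $a>0$. So this ball meets a level set $\{P_i=ja\}$ with $j\in\mathbb Z$ and $|ja|\le C+a$.

Thus $W_t(\theta)$ lies within distance $h$ of a union of at most $Ce^{\varepsilon t}$ zero sets of nonconstant polynomials of degree at most $k$. By Wongkew's theorem, an $h$-separated subset of $W_t(\theta)\cap B(\theta,\delta)$ has at most $Ce^{\varepsilon t}(\delta/h)^{N-1}$ points. Each ball of radius $h$ has $\nu$-measure at most $Ch^\beta$, which proves (12).

*Step 4: energy.* By (11), the right side of (12) tends to zero as $t\to\infty$. So $\sigma(\theta,\cdot)>0$ holds $\nu$-almost everywhere. For small $\delta$, put $t_\delta=\lceil\log(1/\delta)/\ell_1\rceil$. Splitting according to the size of $\sigma$ and using (11) and (12), we get

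$$\int_{B(\theta,\delta)}\frac{d\nu(\theta')}{\sigma(\theta,\theta')}\le C\delta^\beta e^{(\kappa+\varepsilon)t_\delta}+C\delta^{N-1}\sum_{t\ge t_\delta}e^{(\kappa+2\varepsilon-\ell_1(\beta-N+1))t}\le C\delta^{\beta-(\kappa+2\varepsilon)/\ell_1}.$$

The Gaussian density bound gives $\mathbb P(|J(\theta')-J(\theta)|\le\delta)\le\delta/\sigma(\theta,\theta')$. Let $\tilde\nu$ be the lift of $\nu$ to $\Gamma(E)$. Then

$$\mathbb E\,(\tilde\nu\times\tilde\nu)\{(z,z'):\|z-z'\|\le\delta\}\le C\delta^{\beta+1-(\kappa+2\varepsilon)/\ell_1}.$$

Summing over dyadic $\delta$ shows that $\tilde\nu$ almost surely has finite energy of every smaller order. The energy criterion [21] gives

$$\dim_H\Gamma(E)\ge\beta+1-(\kappa+2\varepsilon)/\ell_1$$

almost surely. Let $\beta\uparrow\dim_HE$, $\ell_1\uparrow\ell$ and $\varepsilon\to0$ along a sequence. ∎

## D Proof of Proposition 5.1

Write $\alpha=\kappa/\lambda^*(\theta)<1$. For each small $\varepsilon>0$, Hölder continuity at $\theta$ and boundedness give

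$$\operatorname{Var}J(\theta+\delta Z)\le\mathbb E|J(\theta+\delta Z)-J(\theta)|^2\le C\delta^{2\alpha-2\varepsilon}.$$

So the lower limit is at least $2\alpha$.

For the reverse inequality, note that $\kappa<\log L$. Fix $\zeta>0$, put $\varepsilon=\zeta\kappa/(4\log L)$, and take $\zeta$ so small that $\alpha+\varepsilon<1$. Since the exponent at $\theta$ is exactly $\alpha$, and by (5), there are arbitrarily small cubes $Q$ centered at $\theta$ with

$$\operatorname{osc}_QJ\ge\delta^{\alpha+\varepsilon},\qquad m_\gamma(Q)\le\delta^{\alpha-\varepsilon}.$$

Define $T=T(Q)$ as in Appendix C.1, with $\eta=\varepsilon$. By (8), $\gamma^T\le C\delta^{\alpha-2\varepsilon}$.

Let $Q'\subset Q$ be any cube of side $\delta^{1+\zeta}$. For $t\le T$, inequality (2) gives $w_t(Q')\le C\delta^\zeta w_t(Q)$. For $t>T$, it follows that $w_t(Q')\le C\min\{1,\delta^\zeta L^{t-T}\}$. Therefore

$$\operatorname{osc}_{Q'}J\le C\delta^\zeta m_\gamma(Q)+C\gamma^T\delta^{\zeta\kappa/\log L}\le C\delta^{\alpha+2\varepsilon}.$$

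Choose two such subcubes, containing a maximum point and a minimum point of $J$ on $Q$. For small $\delta$, the values of $J$ on them differ by at least $\delta^{\alpha+\varepsilon}/2$. Each has probability at least $C^{-1}\delta^{N\zeta}$ under the law of $\theta+\delta Z$.

The variance is half the mean squared difference of two independent samples, so

$$\operatorname{Var}J(\theta+\delta Z)\ge C^{-1}\delta^{2\alpha+2\varepsilon+2N\zeta}$$

at these scales. Letting $\zeta\to0$ completes the proof. ∎
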